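# Exact Data-Driven Output Regulation via Predictive Control under Small Data Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies input-constrained output regulation of an unknown linear plant from one noisy input-output record. Liu, Wang and Xie recently proved practical stability of a data-driven predictive control (DDPC) scheme for square nonresonant plants. Their exosignal must be periodic and must continue, with known phase, the one present in the data. We give a convex DDPC scheme that regulates exactly and needs none of these restrictions. We assume a stabilizable and observable plant, a known annihilating polynomial of the exosystem without stable roots, a rank condition on the data, and a compact convex input set that is strictly feasible for at least one regulated trajectory. Fix any compact subset of the relative interior of the set of initial conditions that some admissible input can regulate. For suitable tuning and sufficiently small noise, the regulation error from this subset is bounded by a decaying exponential plus a term linear in the online noise. Noise in the offline data leaves no residual error. The data length and the tolerated noise level do not depend on the prediction horizon. A three-phase example shows that the result applies even when every solution of the regulator equations violates the input constraint.

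## I. Introduction

Model predictive control (MPC) enforces constraints by optimizing over predicted trajectories [1]. When no model is available, the fundamental lemma of Willems et al. [2] allows these trajectories to be assembled from measured ones. This leads to data-driven predictive control (DDPC) [3]. With noisy data, the usual guarantee is practical stability: the closed loop approaches a neighborhood of the target whose size depends on the noise [4]–[6].

Output regulation asks for more. The error should converge to zero despite references and disturbances generated by an exosystem [7]. For known plants with saturating inputs, solvability conditions and regulatable regions are studied in [8], [9]. Model-based predictive regulators are given in [10]–[12]. In the data-driven setting, [13] designs regulators without input constraints, and [14], [15] develop offset-free DDPC for constant signals.

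The closest result is Theorem 3 of Liu, Wang and Xie [16], which proves practical stability of the regulator manifold under output noise. It requires a controllable plant with as many inputs as outputs, an exosystem of period $T_p$, no invariant zero at any $T_p$-th root of unity, and a strictly admissible solution of the regulator equations. The online exosignal must be the one that acted during the experiment, and its phase must be known. Both the required excitation order and the noise threshold depend on the horizon. Table I summarizes the comparison.

**Table I. Predictive regulators with input constraints.**

| | Data-driven | Exosignal | Guarantee with noisy data |
|---|---|---|---|
| [10] | no | periodic, unless the plant is minimum phase or the feedforward input is known | not applicable |
| [11] | no | constants and sinusoids | not applicable |
| [15] | yes | constant | none proved |
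| [16] | yes | periodic, same as in the data, known phase | practical stability for small noise |
| This paper | yes | known annihilating polynomial | exact regulation for small data noise, linear gain from small online noise |

Three difficulties arise in removing these restrictions. First, the prediction error caused by noisy data must vanish along an unknown, nonzero steady state. Second, without squareness and nonresonance, steady states need not be unique, and a perturbed model may have none. Third, the only admissible steady states may contain frequencies that are absent from the exosystem.

Our contributions, under Assumptions 1–4 below, are the following.

- **c1)** Every initial condition in the relative interior of the regulatable set can be steered to a strictly admissible steady state whose input contains finitely many harmonics of the exosystem frequencies (Theorem 1).
- **c2)** We construct an always feasible convex DDPC scheme that optimizes over such inputs. It uses one Hankel matrix of fixed depth and no phase information.
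- **c3)** On any compact subset of that relative interior, for suitable tuning and small noise, the closed loop is exponentially input-to-state stable with respect to online measurement noise and process disturbances. The offline noise does not enter the error bound (Theorem 2).

Several ingredients are known. Filtering by an annihilating polynomial is the internal-model idea used in [11], [14] and, for period increments, in [16, Remark 6]. Short Hankel matrices are chained in [20], the slack and coefficient penalties come from [3], [4], and optimized references come from [21]. Our horizon argument follows [10], [22], [23]. That prediction errors proportional to the distance from the target can preserve asymptotic stability is known for equilibria [17]–[19]. The averaging behind Theorem 1 is a variant of Bochner–Fejér summation [24].

*Notation.* The forward shift is $(\mathsf Tf)_t=f_{t+1}$. The vector $f_{[a,b]}$ stacks $f_a,\dots,f_b$, and $H_k(f)$ is the Hankel matrix of $f$ with $k$ block rows. Norms are Euclidean or spectral, except that coefficient matrices $\Theta$ carry the Frobenius norm. We write $\|y\|_Q^2=y^\top Qy$, $\dagger$ for the pseudoinverse, and $\operatorname{ri}$ for the relative interior. The set $\mathbb U_r$ consists of the points whose closed $r$-ball lies in $\mathbb U$. For a finite subset $\Lambda$ of the unit circle, a *$\Lambda$-polynomial* is a real sequence $\sum_{\lambda\in\Lambda}f_\lambda\lambda^t$, $t\in\mathbb Z$. In proofs, $c$ denotes a positive constant that may change from line to line.

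## II. Filtered Data for LTI Systems with Exosignals

Consider

$$
w_{t+1}=Sw_t,\qquad x_{t+1}=Ax_t+Bu_t+Ew_t+v_t,\qquad y_t=Cx_t+Fw_t, \tag{1}
$$

with state $x_t\in\mathbb R^n$, input $u_t\in\mathbb R^m$, regulation error $y_t\in\mathbb R^p$, exosignal $w_t$ and process disturbance $v_t$. The plant matrices are unknown, and $m$ and $p$ are arbitrary. The controller measures $\tilde y_t=y_t+\varepsilon_t$. We write $z=(u,y)$. A trajectory is *nominal* if $v=0$, and *homogeneous* if also $w=0$.

**Assumption 1 (Plant).** The pair $(A,B)$ is stabilizable and $(A,C)$ is observable. An upper bound $\iota\ge1$ on the observability index is known.

For the analysis only, fix $K$ such that $A+BK$ is Schur stable.

**Assumption 2 (Exosystem).** A real monic polynomial $q_0$ with $q_0(S)=0$ is known, and it has no root in the open unit disc.

In particular, $S$ is invertible. Incommensurate frequencies, Jordan blocks and growing modes are allowed.

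Let $\mathcal B$ be the space of input-output segments of length $\iota+1$ of homogeneous trajectories. By observability, $\dim\mathcal B=m(\iota+1)+n$. Let $z^{\rm d}$ be a nominal record of length $N$, collected under any exosignal, and let $\tilde z^{\rm d}$ be its noisy version. Define

$$
\mathcal H=H_{\iota+1}\big(q_0(\mathsf T)z^{\rm d}\big),\qquad \tilde{\mathcal H}=H_{\iota+1}\big(q_0(\mathsf T)\tilde z^{\rm d}\big). \tag{2}
$$

Since $q_0(\mathsf T)w=0$, filtering a nominal trajectory by any multiple of $q_0$ gives a homogeneous one. Hence $\operatorname{im}\mathcal H\subseteq\mathcal B$.

**Assumption 3 (Data).** $\operatorname{rank}\mathcal H=m(\iota+1)+n$, that is, $\operatorname{im}\mathcal H=\mathcal B$.

By [2], this holds if $(A,B)$ is controllable and $H_{\iota+1+n}(q_0(\mathsf T)u^{\rm d})$ has full row rank. The latter holds whenever $u^{\rm d}$ is persistently exciting of order $\iota+1+n+\deg q_0$. No prediction horizon is involved.

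If the offline output noise has norm at most $\bar\varepsilon_{\rm d}$ at each sample, then

$$
\|\tilde{\mathcal H}-\mathcal H\|\le\|q_0\|_1\sqrt{(\iota+1)N}\,\bar\varepsilon_{\rm d}, \tag{3}
$$

where $\|q_0\|_1$ is the sum of the absolute values of the coefficients. Only the left side of (3) matters below, so other errors in the record are covered too.

For $\mu>0$, define the cost of explaining a vector $\zeta$ by the noisy data:

$$
\psi(\zeta)=\min_{g,h}\big\{\mu\|g\|^2+\mu^{-1}\|h\|^2:\ \tilde{\mathcal H}g=\zeta+h\big\}. \tag{4}
$$

**Lemma 1.** *Under Assumptions 1–3, if $\|\tilde{\mathcal H}-\mathcal H\|\le\mu$, then for all $\zeta$,*

$$
\frac{\operatorname{dist}(\zeta,\mathcal B)^2}{2\mu}\le\psi(\zeta)\le\frac{2\operatorname{dist}(\zeta,\mathcal B)^2}{\mu}+3\mu\|\mathcal H^\dagger\|^2\|\zeta\|^2. \tag{5}
$$

*Proof.* For feasible $(g,h)$, we have $\operatorname{dist}(\zeta,\mathcal B)\le\|\zeta-\mathcal Hg\|\le\mu\|g\|+\|h\|$. Squaring gives the lower bound. For the upper bound, take $g=\mathcal H^\dagger\zeta$. Then $\mathcal Hg$ is the orthogonal projection of $\zeta$ onto $\mathcal B$, so $\|h\|\le\mu\|g\|+\operatorname{dist}(\zeta,\mathcal B)$. Substituting into (4) completes the proof. ∎

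## III. Admissible Steady States for Output Regulation

### A. Problem Formulation

An input is *admissible* if it takes values in a given set $\mathbb U$. The usual starting point is a solution of the regulator equations

$$
\Pi S=A\Pi+B\Gamma+E,\qquad 0=C\Pi+F, \tag{6}
$$

such that $\Gamma w_t$ is strictly admissible. We use a weaker condition.

**Assumption 4 (Input set).** The set $\mathbb U$ is compact and convex. For some $r_0>0$, at least one nominal trajectory satisfies $u_t\in\mathbb U_{r_0}$ for all $t\ge0$ and $y_t\to0$.

If $0\in\operatorname{int}\mathbb U$, the zero trajectory qualifies. Following the terminology of [9], define the *regulatable set*

$$
\mathcal R=\{(x_0,w_0):\ \text{some admissible input gives } y_t\to0 \text{ when } v=0\}. \tag{7}
$$

This set is convex. The input in (7) may use full knowledge of the plant and the exosignal. Thus no controller achieves regulation outside $\mathcal R$.

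**Proposition 1.** *Under Assumptions 1 and 4, a point lies in $\operatorname{ri}\mathcal R$ if and only if it is regulated by an admissible input that eventually stays in $\mathbb U_\varrho$ for some $\varrho>0$. In that case, $\varrho$ and the input can be chosen so that $u_t\in\mathbb U_\varrho$ for all $t\ge0$.*

*Proof.* A point $\chi\in\mathcal R$ lies in $\operatorname{ri}\mathcal R$ if and only if, for every $\chi'\in\mathcal R$, there is $\theta>0$ with $\chi+\theta(\chi-\chi')\in\mathcal R$ [26, Theorem 6.4].

Let $\chi\in\operatorname{ri}\mathcal R$, and let $\chi'$ be the initial condition in Assumption 4. Then $\chi$ is a convex combination of $\chi'$, with weight $\theta/(1+\theta)$, and another point of $\mathcal R$. The same combination of inputs regulates $\chi$ and stays in $\mathbb U_\varrho$ with $\varrho=r_0\theta/(1+\theta)$.

Conversely, let an admissible $u$ regulate $\chi$, with $u_t\in\mathbb U_\varrho$ for $t\ge T_1$, and let $\chi'\in\mathcal R$. Subtracting trajectories gives a bounded input $\Delta u$, with state $\Delta x$, that regulates $\chi-\chi'$. From $\chi-\chi'$, apply instead $\check u_t=0$ for $t<T_1$ and $\check u_t=\Delta u_t+K(\check x_t-\Delta x_t)$ afterwards, where $\check x$ is the resulting state. This input is also bounded and regulating. For small $\theta>0$, the input $u+\theta\check u$ is admissible and regulates $\chi+\theta(\chi-\chi')$. ∎

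**Problem 1.** Given a compact set $\mathbb K\subset\operatorname{ri}\mathcal R$, find an admissible causal controller, built from $\tilde{\mathcal H}$, $q_0$, $\iota$ and $\mathbb U$, that drives $y_t$ to zero from $\mathbb K$ and is robust to small $\varepsilon$ and $v$.

### B. Harmonic Steady States

A *steady state* $(x^s,u^s)$ for the exosignal $w$ is a nominal trajectory on $\mathbb Z$ with $y\equiv0$. Let $\Lambda$ consist of $1$ and the roots of $q_0$ on the unit circle. For $\nu\ge1$, let $\Lambda_\nu$ be the set of products of $\nu$ elements of $\Lambda$, with repetitions allowed. These sets are finite, increase with $\nu$, and are closed under conjugation.

**Theorem 1 (Finitely many harmonics suffice).** *Let Assumptions 1, 2 and 4 hold, and let $\mathbb K\subset\operatorname{ri}\mathcal R$ be compact. There are $\nu_{\mathbb K}\ge1$ and $r_{\mathbb K},c_{\mathbb K}>0$ such that, for every $(x_0,w_0)\in\mathbb K$:*

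*(i) the exosignal $S^tw_0$ has a steady state whose input $u^s$ is a $\Lambda_{\nu_{\mathbb K}}$-polynomial with values in $\mathbb U_{2r_{\mathbb K}}$;*

*(ii) some nominal trajectory from $(x_0,w_0)$ with admissible input satisfies $\sum_{t\ge0}\big(\|y_t\|^2+\|u_t-u_t^s\|^2\big)\le c_{\mathbb K}$.*

*Proof.* See Appendix A. ∎

## IV. Robust DDPC for Exact Output Regulation

### A. Robust DDPC

Choose a harmonic order $\nu$, a margin $r>0$ and weights $Q,R\succ0$. Let $\mathcal M(t)\in\mathbb R^{n_M}$ stack $\lambda^t$ for each real $\lambda\in\Lambda_\nu$ and $(\cos\vartheta t,\sin\vartheta t)$ for each nonreal pair $e^{\pm{\rm i}\vartheta}\in\Lambda_\nu$. Then $\mathcal M(t+1)=S_M\mathcal M(t)$ with $S_M$ orthogonal, and the vectors $\mathcal M(t)$, $t\ge0$, span $\mathbb R^{n_M}$. The $\Lambda_\nu$-polynomial inputs are exactly the sequences $\Theta\mathcal M(t)$. Here $t$ is the controller's own clock, which is unrelated to the time axis of the data.

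Let $\mathcal Z_r=\{\Theta:\Theta\mathcal M(t)\in\mathbb U_r\text{ for all }t\in\mathbb Z\}$. Take $r$ small enough that $\mathcal Z_{2r}\ne\emptyset$, and fix a polytope $\mathcal P$ with

$$
\mathcal Z_{2r}\subseteq\mathcal P\subseteq\mathcal Z_r. \tag{8}
$$

One exists because $\mathcal Z_{2r}$ is compact and the convex set $\mathcal Z_r$ contains its $r/\|\mathcal M(0)\|$-neighborhood. If $\mathbb U$ is a polytope, the sets $\{\Theta:\Theta\mathcal M(j)\in\mathbb U_{2r},\ |j|\le J\}$ are compact for large $J$ and decrease to $\mathcal Z_{2r}$, so they eventually satisfy (8). No plant information is needed to construct $\mathcal P$.

Let $q$ be the monic least common multiple of $q_0(s)$ and $\prod_{\lambda\in\Lambda_\nu}(s-\lambda)$. Set $\ell_0=\iota+\deg q_0$ and $\ell=\iota+\deg q$. For any sequence $z=(u,y)$ and $\tau\ge\ell$, define

$$
\begin{aligned}
D_\tau z&=\big(q(\mathsf T)z\big)_{[\tau-\ell,\ \tau-\ell+\iota]},\\
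\sigma_\tau(z)^2&=\min_{\Theta\in\mathcal P}\sum_{j=\tau-\ell}^{\tau}\Big(\|y_j\|_Q^2+\|u_j-\Theta\mathcal M(j)\|_R^2\Big).
\end{aligned} \tag{9}
$$

For $\ell_0\le\tau<\ell$, use the same formulas with $(q,\ell,\mathcal P)$ replaced by $(q_0,\ell_0,\{0\})$. This lets the controller start after $\ell_0$ samples, however large $\nu$ is. In both cases, only samples in the window $I_\tau=[\max\{0,\tau-\ell\},\tau]$ are involved.

At time $t\ge\ell_0$, with horizon $L$, the controller solves

$$
\begin{aligned}
J_t^*=\min_{\bar z,g,h}\ &\sum_{\tau=t}^{t+L-1}\Big(\sigma_\tau(\bar z)^2+\mu\|g_\tau\|^2+\mu^{-1}\|h_\tau\|^2\Big)\\
\text{s.t.}\ \ &\tilde{\mathcal H}g_\tau=D_\tau\bar z+h_\tau,\quad \bar u_\tau\in\mathbb U,\qquad t\le\tau\le t+L-1,\\
&\bar z_j=(u_j,\tilde y_j),\qquad j\in I_t,\ j<t.
\end{aligned} \tag{10}
$$

With one decision variable $\Theta_\tau$ per stage, (10) is a convex program, and it is a quadratic program when $\mathbb U$ is a polytope. It is always feasible because $h$ is free. Eliminating $(g,h)$ leaves the cost $\sum_\tau\big(\sigma_\tau(\bar z)^2+\psi(D_\tau\bar z)\big)$. This cost is continuous and is coercive in $\bar y$, so a minimizer exists.

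**Algorithm 1 (DDPC for exact output regulation).**

1. Offline, form $\tilde{\mathcal H}$ and choose $\nu,r,\mathcal P,Q,R,L,\mu$.
2. Record $(u_j,\tilde y_j)$ for $0\le j<t_0$, where $t_0\ge\ell_0$ is the switch-on time.
3. At each $t\ge t_0$, compute any minimizer $\bar z^*$ of (10) and apply $u_t=\bar u_t^*$.

The noisy data act only on $D_\tau\bar z$, which vanishes whenever $\sigma_\tau(\bar z)=0$. This is why they cause no offset, and why no regularization center is needed for $g$.

### B. Main Results

Assumptions 1–4 hold throughout this subsection, and $\nu,r,\mathcal P,Q,R$ are fixed. Constants never depend on time, $L$, $\mu$ or the noise. We first record the properties of (9) that will be used.

**Lemma 2.** *There is $c>0$ such that, for all $\tau\ge\ell_0$ and all sequences $z,z'$ and $\eta$,*

$$
\|D_\tau z\|\le c\,\sigma_\tau(z), \tag{11a}
$$

$$
|\sigma_\tau(z)-\sigma_\tau(z')|+\|D_\tau(z-z')\|\le c\max_{j\in I_\tau}\|z_j-z_j'\|, \tag{11b}
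$$

$$
\|\eta_\tau\|\le c\operatorname{dist}\big(D_\tau(0,\eta),\mathcal B\big)+c\max_{j\in I_\tau,\,j<\tau}\|\eta_j\|. \tag{11c}
$$

*If $z$ is a trajectory of (1), then also*

$$
\operatorname{dist}(D_\tau z,\mathcal B)\le c\max_{j\in I_\tau}\|v_j\|. \tag{11d}
$$

*Proof.* The map $D_\tau$ applies one of two fixed matrices to a window of $z$. The number $\sigma_\tau(z)$ is the weighted distance from that window to a subset of the kernel of that matrix. This gives (11a) and (11b).

By observability, the last output of a segment in $\mathcal B$ is a linear function of its first $\iota$ input-output samples. For an arbitrary $\zeta$, let $G\zeta$ be its last output minus this linear function. Then $\|G\zeta\|\le\|G\|\operatorname{dist}(\zeta,\mathcal B)$. Since the filters are monic, $GD_\tau(0,\eta)$ equals $\eta_\tau$ plus a linear combination of earlier samples in the window. This gives (11c).

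Subtracting the response to $v$ over the window leaves a nominal trajectory, which $D_\tau$ maps into $\mathcal B$. This gives (11d). ∎

Our Lyapunov function is defined on the true plant, so no perturbed model is required to have a steady state. Given a trajectory of (1), a *continuation from $t$* keeps $z_{[0,t-1]}$ and $(x_t,w_t)$, and uses admissible inputs and $v_j=0$ for $j\ge t$. For $t\ge\ell_0$, let

$$
V_t=\inf\Big\{\sum_{\tau\ge t}\sigma_\tau(z')^2:\ z'\text{ is a continuation from }t\Big\}. \tag{12}
$$

The next lemma replaces the nonresonance condition.

**Lemma 3 (Local cost bound).** *There are $\gamma\ge1$ and $\delta>0$ with the following property. Suppose that $w$ has a steady state with input $\Theta^\circ\mathcal M$, where $\Theta^\circ\in\mathcal P$. For any trajectory of (1) driven by $w$ and any $\tau\ge\ell$, put $\omega^2=\sigma_\tau(z)^2+\sum_{j\in I_\tau}\|v_j\|^2$. Then:*

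*(i) some steady state for $w$, with input in $\mathbb U_r$, satisfies $\|x_\tau-x_\tau^s\|^2+\|u_\tau-u_\tau^s\|^2\le\gamma\omega^2$;*

*(ii) if $\omega^2\le\delta$, then $V_{\tau+1}\le\gamma\omega^2$.*

*Proof.* See Appendix B. ∎

Write $e_j=(\varepsilon_j,v_j)$ and $\epsilon_t^2=\sum_{j\in I_t}\|e_j\|^2$. At time $t$, let $\hat z$ be the plant trajectory that extends the closed-loop past by applying the planned inputs $\bar u_t^*,\bar u_{t+1}^*,\dots$, with the actual $v_t$ and with $v_j=0$ for $j>t$. On any fixed initial part of the horizon, this trajectory costs little more than $V_t$.

**Lemma 4.** *For every integer $L_0\ge1$, there are $\mu_0\in(0,1]$ and $c_0>0$ such that, if $L\ge L_0$ and $\|\tilde{\mathcal H}-\mathcal H\|\le\mu\le\mu_0$, then*

$$
\hat J_t:=\sum_{\tau=t}^{t+L_0-1}\sigma_\tau(\hat z)^2\le\Big(1+\frac1{L_0}\Big)V_t+\frac{c_0}{\mu}\epsilon_t^2. \tag{13}
$$

*Proof.* See Appendix C. ∎

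Along the closed loop, abbreviate $\sigma_t=\sigma_t(z)$. Note that $\|y_t\|_Q\le\sigma_t$.

**Theorem 2 (Exact regulation and robust stability).** *Let Assumptions 1–4 hold, let $\mathbb K\subset\operatorname{ri}\mathcal R$ be compact, and let $y_{\max}>0$. Fix $\nu\ge\nu_{\mathbb K}$, $r\in(0,r_{\mathbb K}]$, $Q,R\succ0$ and $\mathcal P$ as in (8). There are $L_0$, $\mu_0,\bar e,c>0$ and $\rho\in(0,1)$ such that the following holds. Suppose that $\mu>0$ and*

$$
L\ge L_0,\qquad \|\tilde{\mathcal H}-\mathcal H\|\le\mu\le\mu_0,\qquad \sup_{j\ge0}\|e_j\|\le\bar e\sqrt\mu. \tag{14}
$$

*Let Algorithm 1 be switched on at any $t_0\ge\ell_0$ with $(x_{t_0},w_{t_0})\in\mathbb K$, where $u_j\in\mathbb U$ and $\|y_j\|\le y_{\max}$ for $j<t_0$. Then, for all $t\ge t_0$, problem (10) is feasible, $u_t\in\mathbb U$, and*

$$
\|y_t\|_Q\le\sigma_t\le c\rho^{t-t_0}+\frac c{\sqrt\mu}\sum_{j=0}^{t}\rho^{t-j}\|e_j\|. \tag{15}
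$$

*Moreover, for all $t\ge k\ge\max\{t_0-1,\ell\}$,*

$$
\sigma_t\le c\rho^{t-k}\sigma_k+\frac c{\sqrt\mu}\sum_{j=k-\ell}^{t}\rho^{t-j}\|e_j\|. \tag{16}
$$

*Proof.* See Appendix D. ∎

For the fixed choice $\mu=\mu_0$, every record with $\|\tilde{\mathcal H}-\mathcal H\|\le\mu_0$ therefore gives

$$
\limsup_{t\to\infty}\|y_t\|_Q\le\frac{c}{(1-\rho)\sqrt{\mu_0}}\ \limsup_{t\to\infty}\|e_t\|. \tag{17}
$$

If $e=0$, the error converges to zero exponentially although the data are noisy. By Lemma 3(i), the state and input also approach the set of admissible steady states.

In the setting of [16], neither $\nu$ nor $r$ has to be tuned.

**Corollary 1.** *Let Assumptions 1–4 hold with $m=p$, $S^{T_p}=I$, and $q_0$ the minimal polynomial of $S$. Suppose that $\left[\begin{smallmatrix}A-\lambda I&B\\C&0\end{smallmatrix}\right]$ is nonsingular whenever $\lambda^{T_p}=1$, and let $(\Pi,\Gamma)$ solve (6). Then Theorem 2 holds with $\nu=1$ and $\mathcal P=\mathbb R^{m\times n_M}$. For $t\ge\max\{t_0,\ell\}$, the right side of (15), with a larger $c$, also bounds $\|x_t-\Pi w_t\|+\|u_t-\Gamma w_t\|$.*

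*Proof.* Every $\Lambda_\nu$ consists of $T_p$-th roots of unity. If a homogeneous steady state has a $\Lambda_\nu$-polynomial input, its state is also a $\Lambda_\nu$-polynomial by observability. The coefficients at each $\lambda$ lie in the kernel of the stated matrix, so they vanish. Thus $(\Pi w,\Gamma w)$ is the only steady state with such an input, and Theorem 1 holds with $\nu_{\mathbb K}=1$.

In Appendix B, we then have $\mathcal N=\{0\}$ and $\Theta'=\Theta^\circ\in\mathcal Z_{2r_{\mathbb K}}$. The polytope property and the inclusion $\mathcal P\subseteq\mathcal Z_r$ serve only to construct $\Theta'$ and give it a margin, so they can be dropped. The last claim follows from Lemma 3(i). ∎

**Remark 1 (Scope).** Theorem 2 concerns scheme (10) and makes no claim about the controller of [16]. As in [16], the thresholds depend on the unknown plant and on the data. We prove that they exist but do not compute them from data. We also assume that $\mathbb U$ is convex, which [16] needs for its optimization problem to be convex.

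## V. Analytical Examples

The following examples are worked out exactly. No simulations are reported.

*Regulation beyond the regulator equations.* Consider the idealized three-phase modulator

$$
x_{t+1}=Bu_t,\qquad y_t=x_t-w_t,\qquad \mathbb U=[-1,1]^3,
$$

where $B=\frac23[b_0\ b_1\ b_2]$ and $b_k=(\cos\frac{2\pi k}3,\sin\frac{2\pi k}3)^\top$. Let $S$ be a rotation by an irrational multiple of $\pi$. The set $B\mathbb U$ is a regular hexagon of inradius $2/\sqrt3$, and every tail of $w$ is dense in its circle. Hence

$$
\mathcal R=\mathbb R^2\times\{w_0:\|w_0\|\le2/\sqrt3\}.
$$

Equations (6) force $\Pi=I$ and $B\Gamma=S$. If $w_0\ne0$ and $\Gamma w_t$ is admissible, each row $\Gamma_k$ has norm at most $1/\|w_0\|$. Therefore

$$
2=\operatorname{tr}(S^\top B\Gamma)\le\tfrac23\sum_k\|\Gamma_k\|\le2/\|w_0\|.
$$

For $1<\|w_0\|<2/\sqrt3$, no solution of (6) is admissible, yet Theorem 2 applies. One can take $\nu=3$. Indeed, if $w_{t+1}=a(\cos\varphi_t,\sin\varphi_t)^\top$, then the input with components

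$$
u^s_{t,k}=a\cos\big(\varphi_t-\tfrac{2\pi k}{3}\big)-\tfrac a6\cos3\varphi_t
$$

satisfies $Bu_t^s=w_{t+1}$ and has peak value $a\sqrt3/2<1$. This is classical third-harmonic injection [25], and Theorem 1 extends the principle to general linear plants. The gap between constrained regulation and admissibility of a solution of (6) is also discussed in [8].

*The linear order in (17) is optimal.* In the same example, take $x_0=0$ and the two exosignals $\pm S^tw_0$ with $\|w_0\|=\bar\varepsilon$. In each case, let the measurement noise equal the exosignal. Then $\tilde y_t=x_t$, so any deterministic causal controller produces the same state in both cases. The two errors differ by a vector of norm $2\bar\varepsilon$, and one of them has $\limsup_t\|y_t\|\ge\bar\varepsilon$.

*The constants must depend on $\mathbb K$.* Let $x_{t+1}=2x_t+u_t$, $y_t=x_t$ and $\mathbb U=[-1,1]$. The regulatable states are those with $|x_0|<1$. Every admissible input gives $x_t\ge1-2^t(1-x_0)$. Thus no controller achieves a single bound $c\rho^t$ on the whole interval.

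## VI. Conclusions

Under Assumptions 1–4, sufficiently small noise in the data does not prevent exact constrained output regulation. A suitably tuned convex predictive controller achieves it on any compact subset of the relative interior of the regulatable set. It needs no periodicity, phase information, squareness or nonresonance, and small online perturbations enter with a linear gain. Data-based estimates of the thresholds, output constraints and unknown exosystem frequencies are not treated here.

## References

[1] J. B. Rawlings, D. Q. Mayne and M. Diehl, *Model Predictive Control: Theory, Computation, and Design*, 2nd ed. Nob Hill, 2020.

[2] J. C. Willems, P. Rapisarda, I. Markovsky and B. L. M. De Moor, "A note on persistency of excitation," *Syst. Control Lett.*, vol. 54, 2005.

[3] J. Coulson, J. Lygeros and F. Dörfler, "Data-enabled predictive control: In the shallows of the DeePC," *Proc. Eur. Control Conf.*, 2019.

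[4] J. Berberich, J. Köhler, M. A. Müller and F. Allgöwer, "Data-driven model predictive control with stability and robustness guarantees," *IEEE Trans. Autom. Control*, vol. 66, 2021.

[5] J. Bongard, J. Berberich, J. Köhler and F. Allgöwer, "Robust stability analysis of a simple data-driven model predictive control approach," arXiv:2103.00851.

[6] Z. Yang, N. Bai, P. Wang and L. Shi, "A unified framework for robust data-driven model predictive control with terminal ingredients," arXiv:2610.04900.

[7] B. A. Francis and W. M. Wonham, "The internal model principle of control theory," *Automatica*, vol. 12, 1976.

[8] Z. Lin, A. A. Stoorvogel and A. Saberi, "Output regulation for linear systems subject to input saturation," *Automatica*, vol. 32, 1996.

[9] T. Hu and Z. Lin, *Control Systems with Actuator Saturation*. Birkhäuser, 2001.

[10] J. Köhler, M. A. Müller and F. Allgöwer, "Constrained nonlinear output regulation using model predictive control," extended version, arXiv:2005.12413.

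[11] F. Brändle and F. Allgöwer, "IMMPC: An internal model based MPC for rejecting unknown disturbances," arXiv:2512.05692.

[12] F. Brändle and F. Allgöwer, "Robust IMMPC: An offset-free MPC for rejecting unknown disturbances," arXiv:2604.00564.

[13] A. Bisoffi, W. Liu, Z. Hu and C. De Persis, "Output regulation via input-output data," arXiv:2605.22562.

[14] M. Lazar and P. C. N. Verheijen, "Offset-free data-driven predictive control," *Proc. IEEE Conf. Decis. Control*, 2022.

[15] L. Heinze Faro, Y. Nie and P. Trodden, "Offset-free data-driven predictive control: Implicit and explicit disturbance formulations," arXiv:2611.12666.

[16] W. Liu, G. Wang and L. Xie, "Data-driven output regulation via predictive control," arXiv:2611.18020.

[17] S. J. Kuntz and J. B. Rawlings, "Beyond inherent robustness: Strong stability of MPC despite plant-model mismatch," *IEEE Trans. Autom. Control*, 2025.

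[18] I. Schimperna, K. Worthmann, M. Schaller, L. Bold and L. Magni, "Data-driven model predictive control: Asymptotic stability despite approximation errors exemplified in the Koopman framework," arXiv:2505.05951.

[19] L. Bold, I. Schimperna, K. Worthmann and J. Köhler, "Exponential stability of data-driven nonlinear MPC based on input/output models," arXiv:2603.16808.

[20] E. O'Dwyer, E. C. Kerrigan, P. Falugi, M. Zagorowska and N. Shah, "Data-driven predictive control with improved performance using segmented trajectories," arXiv:2108.10753.

[21] D. Limon, I. Alvarado, T. Alamo and E. F. Camacho, "MPC for tracking piecewise constant references for constrained linear systems," *Automatica*, vol. 44, 2008.

[22] G. Grimm, M. J. Messina, S. E. Tuna and A. R. Teel, "Model predictive control: For want of a local control Lyapunov function, all is not lost," *IEEE Trans. Autom. Control*, vol. 50, 2005.

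[23] A. Boccia, L. Grüne and K. Worthmann, "Stability and feasibility of state constrained MPC without stabilizing terminal constraints," *Syst. Control Lett.*, vol. 72, 2014.

[24] A. S. Besicovitch, *Almost Periodic Functions*. Cambridge Univ. Press, 1932.

[25] J. A. Houldsworth and D. A. Grant, "The use of harmonic distortion to increase the output voltage of a three-phase PWM inverter," *IEEE Trans. Ind. Appl.*, vol. IA-20, 1984.

[26] R. T. Rockafellar, *Convex Analysis*. Princeton Univ. Press, 1970.

[27] J. B. Conway, *A Course in Functional Analysis*, 2nd ed. Springer, 1990.

[28] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, 1952.

## Appendix A. Proof of Theorem 1

First consider a single point of $\operatorname{ri}\mathcal R$. By Proposition 1, it starts a nominal trajectory with $u_t\in\mathbb U_\varrho$ for all $t\ge0$ and $y_t\to0$.

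**Step I (Bounded coordinates).** By observability, $x_t$ is a fixed linear function of $z_{[t,t+\iota-1]}$ plus $\Pi_0w_t$, for some matrix $\Pi_0$. Thus $\xi_t=x_t-\Pi_0w_t$ is bounded, and

$$
\xi_{t+1}=A\xi_t+Bu_t+a_t,\qquad y_t=C\xi_t+b_t, \tag{18}
$$

where $a_t=(E+A\Pi_0-\Pi_0S)w_t$ and $b_t=(F+C\Pi_0)w_t$.

By (18), $a$ and $b$ are bounded for $t\ge0$. On $\mathbb Z$, they are linear combinations of terms $t^k\lambda^t$ with $q_0(\lambda)=0$, so $|\lambda|\ge1$. If an unbounded term were present, division by the largest growth factor $t^k|\lambda|^t$ would give a nonzero trigonometric polynomial tending to zero. This is impossible, since such a polynomial has positive mean square. Hence $a$ and $b$ are $\Lambda$-polynomials.

**Step II (Positive averaging).** Let $\operatorname{LIM}$ be a Banach limit: a positive, shift-invariant linear functional on bounded sequences that extends the ordinary limit [27, Section III.7]. Apply it componentwise and extend it complex-linearly. Shift invariance gives $\operatorname{LIM}_j\lambda^j=0$ for $|\lambda|=1$, $\lambda\ne1$. Write $\hat f(\lambda)=\operatorname{LIM}_j\lambda^{-j}f_j$, and define

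$$
\phi_j=\frac12+\frac1{2|\Lambda|}\sum_{\lambda\in\Lambda}\lambda^j\in[0,1],\qquad \phi_j^\nu=\sum_{\lambda\in\Lambda_\nu}\kappa_\nu(\lambda)\lambda^{-j}.
$$

The coefficients $\kappa_\nu(\lambda)=\operatorname{LIM}_j\phi_j^\nu\lambda^j$ are nonnegative, sum to one, and are at most $\kappa_\nu(1)$. Put $\beta_\nu(\lambda)=\kappa_\nu(\lambda)/\kappa_\nu(1)\in[0,1]$. For bounded $f$, extended to negative times by $f_0$, set

$$
(\mathcal A_\nu f)_t=\frac{\operatorname{LIM}_j\phi_j^\nu f_{t+j}}{\kappa_\nu(1)}=\sum_{\lambda\in\Lambda_\nu}\beta_\nu(\lambda)\hat f(\lambda)\lambda^t,\qquad t\in\mathbb Z. \tag{19}
$$

The first expression preserves every linear inequality satisfied by all $f_j$. Since $\mathbb U_\varrho$ is closed and convex, $\mathcal A_\nu u$ takes values in $\mathbb U_\varrho$.

Expanding the products and using the Cauchy–Schwarz inequality gives

$$
\kappa_{2\nu}(1)=\sum_{\lambda\in\Lambda_\nu}\kappa_\nu(\lambda)^2\ge\frac1{|\Lambda_\nu|}\ge(\nu+1)^{-|\Lambda|},\qquad
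\frac{\kappa_{\nu+1}(1)}{\kappa_\nu(1)}=\frac12+\frac1{2|\Lambda|}\sum_{\lambda\in\Lambda}\beta_\nu(\lambda).
$$

The first relation excludes exponential decay of $\kappa_\nu(1)$, so the ratio in the second has upper limit one. Consequently, along a subsequence, $\beta_\nu(\lambda)\to1$ for all $\lambda\in\Lambda$ simultaneously.

**Step III (Exact steady state).** Correct the average at the frequencies in $\Lambda$:

$$
(\mathcal Ff)_t=(\mathcal A_\nu f)_t+\sum_{\lambda\in\Lambda}\big(1-\beta_\nu(\lambda)\big)\hat f(\lambda)\lambda^t.
$$

By Step II, we can choose $\nu$ so that the correction for $f=u$ has norm at most $\varrho/2$ at all times. Then $u^s=\mathcal Fu$ is a $\Lambda_\nu$-polynomial with values in $\mathbb U_{\varrho/2}$.

The operator $\mathcal F$ is linear and commutes with the shift and with constant matrices. It annihilates sequences tending to zero and fixes $\Lambda$-polynomials. Applying it to (18) shows that $x^s=\mathcal F\xi+\Pi_0w$ and $u^s$ form a steady state. Moreover, $x-x^s=\xi-\mathcal F\xi$ is bounded for $t\ge0$.

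**Step IV (Admissible transfer).** For an integer $T_1\ge1$, put $\theta_t=\min\{t/T_1,1\}$. Starting from $x_0'=x_0$, apply

$$
u_t'=(1-\theta_t)u_t+\theta_tu_t^s+K\eta_t,\qquad \eta_t=x_t'-(1-\theta_t)x_t-\theta_tx_t^s.
$$

Then $\eta_0=0$ and

$$
\eta_{t+1}=(A+BK)\eta_t+(\theta_{t+1}-\theta_t)(x_{t+1}-x_{t+1}^s).
$$

Hence $\sup_t\|\eta_t\|\le c/T_1$. The first two terms of $u_t'$ sum to a point of $\mathbb U_{\varrho/2}$, so $u'$ is admissible for large $T_1$. For $t\ge T_1$, both $y_t'=C\eta_t$ and $u_t'-u_t^s=K\eta_t$ decay exponentially. This proves (i) and (ii) for one point.

**Step V (Uniformity).** Each point of $\mathbb K$ has a relative neighborhood that is a simplex contained in $\operatorname{ri}\mathcal R$. By compactness, $\mathbb K$ lies in the convex hull of finitely many points of $\operatorname{ri}\mathcal R$. Take the largest harmonic order, the smallest margin and the largest cost among them. Convex combinations of their steady states and transfers give (i) and (ii) on $\mathbb K$. ∎

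## Appendix B. Proof of Lemma 3

**Step I (Homogeneous estimate).** Define the subspace

$$
\mathcal N=\{\Theta:\ XS_M=AX+B\Theta\text{ and }CX=0\text{ for some }X\}.
$$

We claim that every homogeneous trajectory on $I_\tau$ and every $\Theta$ satisfy

$$
\operatorname{dist}(\Theta,\mathcal N)^2\le c\sum_{j\in I_\tau}\big(\|y_j\|^2+\|u_j-\Theta\mathcal M(j)\|^2\big). \tag{20}
$$

The map $\Theta\mapsto\Theta S_M$ is an isometry that maps $\mathcal N$ onto itself, so it suffices to treat $I_\tau=[0,\ell]$. Both sides are then positive semidefinite quadratic forms in the finite-dimensional variable $(x_0,u_{[0,\ell]},\Theta)$. It therefore suffices to show that $\Theta\in\mathcal N$ whenever the sum vanishes.

In that case, extend the trajectory by $u_j=\Theta\mathcal M(j)$ for all $j\ge0$. Since $q(\mathsf T)u=0$, the sequence $q(\mathsf T)x$ is a free response with output $q(\mathsf T)y$. This output vanishes at times $0,\dots,\iota$, so it vanishes identically by observability. The recursion $q(\mathsf T)y=0$ and $y_{[0,\ell]}=0$ give $y\equiv0$.

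By observability again, $x_j$ is a fixed linear function of $u_{[j,j+\iota-1]}$. Thus $x_j=X\mathcal M(j)$ for some $X$. Since the vectors $\mathcal M(j)$ span $\mathbb R^{n_M}$, the dynamics give $XS_M=AX+B\Theta$ and $CX=0$. This proves (20).

**Step II (Nearby admissible steady state).** Let $x^\circ$ be the state of the given steady state. Let $x^v$ be the response to $v$ starting from zero at time $\tau-\ell$. Then $\|x_j^v\|\le c\omega$ for $\tau-\ell\le j\le\tau+1$, and

$$
(u-\Theta^\circ\mathcal M,\ x-x^\circ-x^v,\ y-Cx^v)
$$

is a homogeneous trajectory. If $\Theta\in\mathcal P$ attains the minimum in (9), then (20) gives $\operatorname{dist}(\Theta-\Theta^\circ,\mathcal N)\le c\omega$.

Hoffman's bound [28] states that, for each matrix $G$, there is $c_G$ such that the distance from any point $\alpha$ to a nonempty polyhedron $\{\alpha':G\alpha'\le b\}$ is at most $c_G\|(G\alpha-b)_+\|$, for every $b$. The polyhedron $\mathcal P\cap(\Theta^\circ+\mathcal N)$ contains $\Theta^\circ$, and its defining matrix does not depend on $\Theta^\circ$. It therefore contains some $\Theta'$ with $\|\Theta'-\Theta\|\le c\omega$.

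Since $\Theta'-\Theta^\circ\in\mathcal N$, the input $u^s=\Theta'\mathcal M$ belongs to a steady state for $w$, with state $x^s=x^\circ+X\mathcal M$ for a suitable $X$. It takes values in $\mathbb U_r$ by (8). On $I_\tau$, both $u-u^s$ and $y$ are bounded by $c\omega$. Observability, applied to the homogeneous state $x-x^s-x^v$, gives

$$
\|x_j-x_j^s\|\le c\omega,\qquad \tau-\ell\le j\le\tau+1.
$$

This proves (i).

**Step III (Local feedback).** Continue from $\tau+1$ with $u_j=u_j^s+K(x_j-x_j^s)$. For a fixed $\rho_K\in(0,1)$,

$$
\|y_j\|+\|u_j-u_j^s\|\le c\rho_K^{j-\tau}\omega,\qquad j>\tau.
$$

This input is admissible if $c\omega\le r$, which determines $\delta$. Use $\Theta'$ as a candidate in every later stage of (9). Each sample occurs in at most $\ell+1$ stages, so the total cost is at most $c\omega^2$. This proves (ii). ∎

## Appendix C. Proof of Lemma 4

We may assume that $V_t<\infty$.

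**Step I (Upper bound on the optimal value).** Let $z'$ be any continuation from $t$. Replace its outputs before time $t$ by the measured ones, and call the result $\bar z$. This is a candidate for (10).

For $\tau\ge t+\ell$, the window $I_\tau$ contains no perturbation, so $\sigma_\tau(\bar z)=\sigma_\tau(z')$ and $D_\tau\bar z\in\mathcal B$. For the $\ell$ stages $t\le\tau<t+\ell$, (11b) and (11d) give

$$
\sigma_\tau(\bar z)\le\sigma_\tau(z')+c\epsilon_t,\qquad \operatorname{dist}(D_\tau\bar z,\mathcal B)\le c\epsilon_t.
$$

By (5) and (11a),

$$
J_t^*\le(1+c\mu)\sum_{\tau=t}^{t+L-1}\sigma_\tau(\bar z)^2+\frac c\mu\epsilon_t^2.
$$

Apply Minkowski's inequality and take the infimum over $z'$. For $\mu\le1$, this yields

$$
\sqrt{J_t^*}\le(1+c\sqrt\mu)\sqrt{V_t}+c\epsilon_t/\sqrt\mu, \tag{21}
$$

with $c$ independent of $L$.

**Step II (Prediction error).** The sequences $\bar z^*$ and $\hat z$ have the same inputs. Thus $\bar z^*-\hat z=(0,\eta)$, with $\eta_j=\varepsilon_j$ for $j\in I_t$, $j<t$. For $t\le\tau<t+L_0$, the lower bound in (5) and (11d) give

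$$
\operatorname{dist}\big(D_\tau(0,\eta),\mathcal B\big)\le\operatorname{dist}(D_\tau\bar z^*,\mathcal B)+\operatorname{dist}(D_\tau\hat z,\mathcal B)\le\sqrt{2\mu J_t^*}+c\epsilon_t.
$$

Applying (11c) successively at these $L_0$ times gives

$$
\|\eta_\tau\|\le c'\big(\sqrt{\mu J_t^*}+\epsilon_t\big).
$$

Here and below, $c'$ denotes constants that may depend on $L_0$ but not on $L$.

**Step III (Cost on the true plant).** By (11b) and Minkowski's inequality,

$$
\sqrt{\hat J_t}\le(1+c'\sqrt\mu)\sqrt{J_t^*}+c'\epsilon_t.
$$

Substituting (21) and applying Young's inequality gives

$$
\hat J_t\le\Big(1+\frac1{2L_0}\Big)(1+c'\sqrt\mu)^2V_t+(1+2L_0)\frac{c'^2}{\mu}\epsilon_t^2.
$$

Choose $\mu_0\le1$ so that the coefficient of $V_t$ is at most $1+1/L_0$ for $\mu\le\mu_0$. This proves (13). ∎

## Appendix D. Proof of Theorem 2

Feasibility and $u_t\in\mathbb U$ hold by construction.

**Step I (Initial bound and constants).** Apply Theorem 1 with time shifted by $t_0$. The shifted steady-state input is a $\Lambda_\nu$-polynomial with values in $\mathbb U_{2r}$. By (8), it equals $\Theta^\circ\mathcal M$ for some $\Theta^\circ\in\mathcal P$. In particular, Lemma 3 applies to the online exosignal.

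Use the transfer in Theorem 1(ii) as a continuation from $t_0$, and use $\Theta^\circ$ in all stages $\tau\ge\ell$. Each sample occurs in at most $\ell+1$ stages. At most $\ell$ samples before $t_0$ occur, and there are at most $\ell$ stages with $\tau<\ell$. These contributions are bounded in terms of $y_{\max}$, $c_{\mathbb K}$ and $\mathbb U$. Hence $V_{t_0}\le\bar V$, with $\bar V$ independent of $t_0$ and of the initial condition.

With $\gamma,\delta$ from Lemma 3, set

$$
W=2^\ell(\bar V+1),\qquad \bar\gamma=\max\{\gamma,3W/\delta\},\qquad \rho^2=\frac{2\bar\gamma+1}{2\bar\gamma+2}.
$$

Choose $L_0$ such that

$$
L_0\ge2(\ell+1),\qquad \frac{6W}{L_0}\le\delta,\qquad \Big(1+\frac{2\gamma}{L_0}\Big)\Big(1+\frac1{L_0}\Big)\le1+\frac1{2\bar\gamma}. \tag{22}
$$

Take $\mu_0,c_0$ from Lemma 4, and choose $\bar e>0$ with $(2c_0+1)(\ell+1)\bar e^2\le1-\rho^2$. By (14),

$$
\alpha_t:=(2c_0+1)\epsilon_t^2/\mu\le1-\rho^2.
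$$

**Step II (One-step estimate).** Suppose that $t\ge t_0$ and $V_t\le W$. Lemma 4 gives $\hat J_t\le2W+1\le3W$. The interval $[t+\ell+1,t+L_0-1]$ contains at least $L_0/2$ integers. One of them, $\tau$, therefore satisfies

$$
\sigma_\tau(\hat z)^2\le2\hat J_t/L_0\le\delta.
$$

No disturbance acts on $\hat z$ during $I_\tau$. By Lemma 3(ii), the value (12) of $\hat z$ at time $\tau+1$ is at most $2\gamma\hat J_t/L_0$.

The trajectory $\hat z$ agrees with the closed loop through time $t$ and has the same state at time $t+1$. Following it through time $\tau$ and then continuing from $\tau+1$ is thus a continuation of the closed loop from $t+1$. Consequently,

$$
\sigma_t^2+V_{t+1}\le(1+2\gamma/L_0)\hat J_t.
$$

Using (13), (22) and $\mu\le1$, we obtain

$$
\sigma_t^2+\epsilon_t^2+V_{t+1}\le\Big(1+\frac1{2\bar\gamma}\Big)V_t+\alpha_t. \tag{23}
$$

In particular, $V_{t+1}\le2V_t+1\le3W$.

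For any $k\ge\ell$ with $V_{k+1}\le3W$, we have

$$
V_{k+1}\le\bar\gamma(\sigma_k^2+\epsilon_k^2). \tag{24}
$$

Indeed, this follows from Lemma 3(ii) if $\sigma_k^2+\epsilon_k^2\le\delta$, and from $\bar\gamma\ge3W/\delta$ otherwise. If $t\ge\ell$, substituting (24) with $k=t$ into (23) and dividing by $1+1/\bar\gamma$ gives

$$
V_{t+1}\le\rho^2V_t+\alpha_t. \tag{25}
$$

**Step III (Invariance and convergence).** Let $t_1=\max\{t_0,\ell\}$, so that $t_1-t_0\le\ell$. Induction with $V_{t+1}+1\le2(V_t+1)$ gives

$$
V_t+1\le2^{t-t_0}(\bar V+1)\le W,\qquad t_0\le t\le t_1.
$$

For $t\ge t_1$, if $V_t\le W$, then (25) gives $V_{t+1}\le\rho^2W+1-\rho^2\le W$. Thus $V_t\le W$ for all $t\ge t_0$, and Step II applies at every such time. Iterating (25) yields

$$
V_t\le\rho^{2(t-t_1)}W+\sum_{j=t_1}^{t-1}\rho^{2(t-1-j)}\alpha_j,\qquad t\ge t_0,
$$

where an empty sum is zero. By (23), $\sigma_t^2\le2V_t+\alpha_t$. Taking square roots and using $\epsilon_j\le\sum_{i\in I_j}\|e_i\|$ proves (15).

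Finally, let $k\ge\max\{t_0-1,\ell\}$. Then $V_{k+1}\le W$, so (24) holds. Iterating (25) from $k+1$ with this initial bound proves (16) for $t>k$. The case $t=k$ holds for any $c\ge1$. ∎
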